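\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\T}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}

\title{Thirteen regularity notions for linear DAEs.\\
\Large A short and self-contained proof of their equivalence}
\author{Claude}
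\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Est\'evez Schwarz, Lamour and M\"arz showed that thirteen definitions of regularity for linear time-varying differential-algebraic equations agree, and they related all the associated characteristic values. Their proof draws on major theorems from several frameworks. We give a proof that needs only linear algebra, smooth bases of subspaces, and the solvability of linear ODEs. It is built on a $2\times2$ block triangular form of a single reduction step. This form yields a canonical form with constant nilpotent part by an immediate induction. The tractability sequence is then identified with the reduction of the adjoint equation, and all derivative array notions follow from one dimension count.
\end{abstract}

\noindent\textbf{Keywords:} Differential-Algebraic Equation, Regularity, Index Concepts, Standard Canonical Form, Adjoint Equation, Derivative Array

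\medskip
\noindent\textbf{AMS Subject Classification:} 34A09, 34A30

\section{Introduction}

How much theory does it take to see that the index concepts for differential-algebraic equations (DAEs) agree? Consider
\begin{equation}\label{DAE}
Ex'+Fx=q,\qquad E,F:\I\to\R^{m\times m},
\end{equation}
on an interval $\I\subseteq\R$. The Main Equivalence Theorem of Est\'evez Schwarz, Lamour and M\"arz \cite[Theorem 8.1]{ELM} says that thirteen sets of rank conditions single out the same pairs $\{E,F\}$. It also expresses all the ranks through $r=\rank E$ and one sequence $\theta_0\ge\dots\ge\theta_{\mu-2}>\theta_{\mu-1}=0$.

The proof in \cite{ELM} uses the comparison theorem \cite[Theorem 4.3]{HM}, the complete projector-based decoupling \cite[Theorem 2.65]{LMT}, the comparison of dissection and tractability \cite[Theorem 4.25]{Jansen}, the index reduction theorem \cite[Theorem 12]{Griep}, and the relation between the strangeness hypothesis and the differentiation index \cite[Corollary 3.53]{KM}. It also develops a calculus for derivative arrays of nilpotent matrix functions. The later papers \cite{SSCF,Comp} take the theorem as their starting point. In particular, \cite{SSCF} deduces from it that the nilpotent part of the canonical form can be made constant.

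We prove the whole theorem without any of these results. Table \ref{tab} shows the arguments that take their place. The constant nilpotent part is obtained first rather than last, and this shortens the proof.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|}
\hline
Notion & Argument & Section\\
\hline
canonical forms & induction on one triangular form & \ref{s.scf}\\
elimination, dissection, strangeness & reduction in special coordinates & \ref{s.elim}, \ref{s.strange}\\
tractability & reduction of the adjoint & \ref{s.trac}\\
five derivative array notions & one dimension count & \ref{s.arrays}\\
\hline
\end{tabular}
\caption{How each notion is tied to the basic reduction.}\label{tab}
\end{table}

Several ingredients have a history. The basic reduction is that of Rabier and Rheinboldt \cite{RR}. For constant pencils, building normal forms along such a reduction is classical, see e.g.\ \cite{Verdier}, and the subspaces in Section \ref{s.trac} are time-varying versions of Wong's sequences \cite{Wong}. That adjoint pairs share their characteristics is known from \cite{LM,HM}. Moreover, \cite{HM} describes the sum of all nullspaces of the tractability sequence by means of the reduced adjoint. We establish such a relation at every level, without presupposing regularity, so that it can serve as the proof of the equivalence. The differentiation step of Section \ref{s.arrays} is Luenberger's shuffle \cite{Lue} in the time-varying version of Gear and Petzold \cite{GP}. Rank formulas for derivative arrays under a well-defined strangeness index are found in \cite[Theorem 3.30]{KM}.

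Section \ref{s.conv} fixes conventions, and Section \ref{s.basic} treats the basic notion and the canonical forms. Sections \ref{s.direct} and \ref{s.arrays} deal with the concepts without and with derivative arrays. Each definition is recalled where it is needed. The main theorem is stated and assembled in Section \ref{s.main}.

\section{Arrangements on smoothness and equivalence}\label{s.conv}

As in the theorem of \cite{ELM}, all data are \emph{sufficiently smooth}, or \emph{smooth} for short: the finitely many derivatives that occur exist and are continuous. We assume neither $C^\infty$ nor analyticity, and we do not track minimal smoothness. Statements on ranks and subspaces hold pointwise on all of $\I$. The transpose is denoted by $^*$, the Moore--Penrose inverse by $^+$, and the preimage of a subspace $V$ under $M$ by $M^{-1}V$. Matrices of size zero are allowed and count as nonsingular.

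Two standard facts are used without proof. Initial value problems for explicit linear ODEs are uniquely solvable on $\I$. And if a $C^p$ matrix function has constant rank on $\I$, then its kernel, its image and their orthogonal complements have $C^p$ bases on $\I$, see \cite{Dol} and \cite[Theorem 3.9]{KM}.

We identify $\{E,F\}$ with the operator $\T=E\partial+F$, where $\partial=d/dt$. Matrix functions act by multiplication, so that $\partial H=H\partial+H'$. \emph{Equivalence}, $\tilde\T\sim\T$, means
\[
\tilde\T=L\T K,\qquad\text{that is,}\qquad \tilde E=LEK,\quad \tilde F=LFK+LEK',
\]
with smooth nonsingular $L,K$. The \emph{adjoint} is $\T^*=-\partial E^*+F^*$. It satisfies $\T^{**}=\T$ and $(L\T K)^*=K^*\T^*L^*$.

\section{The basic notion and its canonical forms}\label{s.basic}

\subsection{What a single reduction step does}

The operator $\T$ is \emph{qualified} if $E$ has constant rank $r$ and $\rank[E\ F]=m$. Let $Y,Z$ be bases of $\im E$ and $(\im E)^\perp$, and put
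\[
S=F^{-1}(\im E)=\ker Z^*F .
\]
Given the constant rank $r$, being qualified means that $Z^*F$ has full row rank, or equivalently that $\dim S=r$. A qualified operator is \emph{pre-regular} if $\theta=\dim(\ker E\cap S)$ is constant, too.

For qualified $\T$ and a basis $C$ of $S$, the \emph{reduction} of $\T$ is the $r\times r$ operator
\[
\T_1=Y^*\T C=Y^*EC\,\partial+Y^*(FC+EC').
\]
Observe that $\T$ maps functions with values in $S$ to functions with values in $\im E$, and $\T_1$ is this restriction written in coordinates. For $L\T K$ the two subspaces are $K^{-1}S$ and $L\im E$. Hence qualification, $r$, $\theta$ and the equivalence class of $\T_1$ depend only on the equivalence class of $\T$.

Starting from $\T_0=\T$, we repeat the step as long as the operators $\T_i=E_i\partial+F_i$ are qualified. The size of $\T_i$ is $m_i$, and $r_i,S_i,\theta_i$ have the obvious meaning. With $\theta_{-1}:=m-r$, the formula $E_{i+1}=Y_i^*E_iC_i$ gives
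\begin{equation}\label{null}
m_{i+1}=r_i,\qquad \dim\ker E_i=\theta_{i-1},\qquad r_{i+1}=r_i-\theta_i,\qquad \theta_i\le\theta_{i-1}.
\end{equation}

\begin{definition}\label{d.reg}
$\T$ is \emph{regular with index} $\mu\ge0$ if $\T_0,\dots,\T_{\mu-1}$ are qualified and $E_\mu$ is the first nonsingular leading coefficient. We then put $\theta_i=0$ for $i\ge\mu$.
\end{definition}

By \eqref{null}, for $\mu\geq1$ this says that $\T_0,\dots,\T_{\mu-1}$ are pre-regular and $\theta_{\mu-2}>\theta_{\mu-1}=0$. The last condition can also be written as $m>r_0>\dots>r_{\mu-1}=r_\mu$. These two formulations are \cite[Definitions 4.4 and 4.3]{ELM}.

\begin{lemma}\label{l.tri}
Let $\T$ be qualified, and let $\T_1=E_1\partial+F_1$ be any operator equivalent to its reduction. Then
\begin{equation}\label{tri}
\T\sim\begin{bmatrix}\T_1&X\partial\\0&I_{m-r}\end{bmatrix},\qquad \rank[E_1\ X]=r .
\end{equation}
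If $E_1$ is constant and $X_0$ is a constant basis of any complement of $\im E_1$, one can achieve $X=[X_0\ 0]$.
\end{lemma}

\begin{proof}
With $K=[C\ \ (Z^*F)^+]$, the operator $[Y\ Z]^*\T K$ has upper left block $Y^*\T C$ and lower block row $[0\ I]$. A block diagonal transformation turns the upper left block into the given $\T_1$. Subtracting a multiple of the lower row removes the zero-order term of the upper right block. This gives \eqref{tri}, where $\rank[E_1\ X]=\rank E$.

For the second claim, use a constant right inverse of $[E_1\ X_0]$ to write $X=E_1A+X_0B$ with smooth $A,B$. Since $[E_1\ X]$ has full row rank, so has $B$. Choose a smooth nonsingular $R$ with $BR=[I\ 0]$. Multiplying \eqref{tri} from the right by $\left[\begin{smallmatrix}I&-AR\\0&R\end{smallmatrix}\right]$ replaces $X$ by $(X-E_1A)R=[X_0\ 0]$. Finally, multiply the lower row by $R^{-1}$ and remove the zero-order term as before.
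\end{proof}

\subsection{Canonical forms and the adjoint}\label{s.scf}

The following form is the main result of \cite{SSCF}. Here it comes directly from Lemma \ref{l.tri}.

\begin{proposition}\label{p.sscf}
If $\T$ is regular with index $\mu$, then
\begin{equation}\label{scf}
\T\sim\diag(I_d\partial+\Omega,\ N\partial+I),\qquad d=m_\mu,
\end{equation}
with a constant nilpotent matrix $N$.
\end{proposition}

\begin{proof}
For $\mu=0$, multiply by $E^{-1}$. For $\mu>0$ we may take $\T_1=\diag(I_d\partial+\Omega,\bar N\partial+I)$ with constant nilpotent $\bar N$, by induction. Then $E_1=\diag(I_d,\bar N)$ is constant, and $X_0$ can be chosen with zeros in its first $d$ rows. Now \eqref{tri} is \eqref{scf} with the constant nilpotent matrix $N=\left[\begin{smallmatrix}\bar N&*\\0&0\end{smallmatrix}\right]$.
\end{proof}

The equation $Nv'+v=0$ implies $N^{j-1}v=-(N^jv)'$ for all $j\geq1$, hence $v=0$. So the values at $t$ of the solutions of $\T x=0$ form a subspace of dimension $d$. In other words, $d$ is the dynamical degree of freedom.

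Now allow $N$ in \eqref{scf} to vary with $t$, and let it be strictly block upper triangular with $\kappa$ nonempty diagonal blocks. We speak of a standard canonical form (SCF) of \emph{row type} if all blocks $N_{i,i+1}$ have full row rank, and of \emph{column type} if they all have full column rank. The block sizes are denoted by $\tilde l_1,\dots,\tilde l_\kappa$ and $l_1,\dots,l_\kappa$, respectively.

\begin{lemma}\label{l.row}
Let $N$ be of row type, and let $M$ be strictly block upper triangular with the same partition. Then $\diag(I_d\partial+\Omega,\ N\partial+I+M)$ is regular with index $\kappa$, and $\theta_{i-1}=\tilde l_{\kappa-i}$ for $0\le i<\kappa$.
\end{lemma}

\begin{proof}
The first $\kappa-1$ block rows of $N$ have full row rank and the last one vanishes. Therefore both $\im E$ and $S$ consist of the vectors whose last block is zero. So the operator is qualified, $\dim\ker E=\tilde l_\kappa$, and the reduction deletes the last block row and column. The same argument applies to what remains.
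\end{proof}

\begin{theorem}\label{t.scf}
For $\mu\ge1$ the following are equivalent.
\begin{description}
\item[(a)] $\T$ is regular with index $\mu$ and values $\theta_{-1},\dots,\theta_{\mu-2}$.
\item[(b)] $\T$ is equivalent to an SCF of row type with $\mu$ blocks of sizes $\tilde l_i=\theta_{\mu-i-1}$.
\item[(c)] $\T$ is equivalent to an SCF of column type with $\mu$ blocks of sizes $l_i=\theta_{i-2}$.
\item[(d)] $\T^*$ is regular with index $\mu$ and values $\theta_{-1},\dots,\theta_{\mu-2}$.
\end{description}
\end{theorem}

\begin{proof}
Lemma \ref{l.row} gives (b)$\Rightarrow$(a). It also gives (c)$\Rightarrow$(d): the adjoint of an SCF of column type is $\diag(-I_d\partial+\Omega^*,\,-N^*\partial+I-{N^*}')$, and this has the shape required there once we change the sign of the ODE part and reverse the order of the blocks.

Assume (a), and take the constant $N$ from Proposition \ref{p.sscf}. Let $\kappa$ be its nilpotency index and $\nu_i=\rank N^i-\rank N^{i+1}$. A basis adapted to $\im N^{\kappa-1}\subset\dots\subset\im N^0$ makes $N$ of row type, with sizes $\nu_{\kappa-1},\dots,\nu_0$. A basis adapted to $\ker N\subset\dots\subset\ker N^\kappa$ makes it of column type, with sizes $\nu_0,\dots,\nu_{\kappa-1}$. Lemma \ref{l.row}, applied to the first form, shows $\kappa=\mu$ and $\nu_i=\theta_{i-1}$. This proves (b) and (c).

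In particular (a)$\Rightarrow$(d). Applying this to $\T^*$ gives (d)$\Rightarrow$(a).
\end{proof}

\section{The other concepts that work without derivative arrays}\label{s.direct}

\subsection{Elimination and dissection}\label{s.elim}

Chistyakov's \emph{elimination} procedure \cite[Section 5.1]{ELM} requires a qualified pair at each level. It picks a nonsingular $K$ such that $Z^*FK=[\mathfrak A\ \mathfrak B]$ with $\mathfrak B$ nonsingular, solves the constraint for the last $m-r$ components of $K^{-1}x$, and inserts the result into $Y^*\T x$. Such a $K$ appears in the proof of Lemma \ref{l.tri}. The step is the reduction with the basis $C=K\left[\begin{smallmatrix}I\\-\mathfrak B^{-1}\mathfrak A\end{smallmatrix}\right]$. The index is the number of steps up to a nonsingular leading coefficient, possibly of size zero. So this notion is Definition \ref{d.reg}, and its ranks are $r_i^E=r_i$.

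Jansen's \emph{dissection} \cite{Jansen}, \cite[Section 5.2]{ELM} requires a pre-regular pair at each level. With a basis $T$ of $\ker E$, it splits the constraint into $\rank Z^*FT=m-r-\theta$ equations that are solved for components in $\ker E$, and $\theta$ equations that are solved for complementary components. The bases needed for this exist because all these ranks are constant. The solved components are inserted into $Y^*\T x$, and the next level treats the resulting $r$ equations in the $r$ remaining unknowns.\footnote{See also \cite[Section 3.2]{CG}. In the sketch in \cite{ELM} the solved unknowns are carried along to retain the size $m$. They are not counted again in the later $a_i^D$.} This is an elimination step with a particular $K$, so level $i$ is $\T_i$ up to equivalence. The characteristic values are defined by
\[
r_0^D=r,\qquad r_{i+1}^D=r_i^D+a_i^D,\qquad a_i^D=\rank Z_i^*F_iT_i,
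\]
and the index is the first $i$ with $r_i^D=m$. By \eqref{null} we have $a_i^D=\theta_{i-1}-\theta_i$, hence $r_i^D=m-\theta_{i-1}$. So dissection index $\mu$ also means regularity with index $\mu$.

\subsection{Regular strangeness index}\label{s.strange}

Let $\T$ be pre-regular. Its \emph{algebraic part} is $a^S=\rank Z^*FT=m-r-\theta$. Its \emph{strangeness} is $s=\rank W^*Z^*FT^c$, where $W$ and $T^c$ are bases of $(\im Z^*FT)^\perp$ and $(\ker E)^\perp$. Since $W^*Z^*F$ has full row rank $\theta$ and vanishes on $\ker E$, we have $s=\theta$. A \emph{strangeness step} \cite{KM}, \cite[Section 5.3]{ELM} transforms $\T$ into
\begin{equation}\label{km}
\begin{bmatrix}I_s\partial&F_{12}&0&F_{14}\\0&I_{r-s}\partial&0&F_{24}\\0&0&I_{a^S}&0\\I_s&0&0&0\end{bmatrix}
\end{equation}
and then replaces the upper left entry by zero. This generates operators $\T_0^S=\T,\T_1^S,\dots$ with triples $(r_i^S,a_i^S,s_i^S)$. If all of them are pre-regular, the first $i$ with $s_i^S=0$ is the \emph{regular strangeness index}.

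The form \eqref{km} follows from Lemma \ref{l.tri}. Indeed, $E_1$ has constant rank $r-s$, so
\[
\T_1\sim\begin{bmatrix}F_{12}&F_{14}\\I_{r-s}\partial+F_{22}&F_{24}\end{bmatrix}.
\]
Transforming with a fundamental matrix of $y'+F_{22}y=0$ achieves $F_{22}=0$. With $X_0=\left[\begin{smallmatrix}I_s\\0\end{smallmatrix}\right]$, formula \eqref{tri} is then \eqref{km} up to permutations.

In any form \eqref{km}, the reduction is the submatrix in block rows $1,2$ and block columns $2,4$. Hence $\T_1^S\sim\diag(\T_1,I)$. Appending an identity block affects neither pre-regularity nor $r$, $\theta$ and the reduction. By induction, $\T_i^S\sim\diag(\T_i,I_{m-m_i})$ as long as the preceding members of either sequence are pre-regular, and
\begin{equation}\label{svalues}
r_i^S=r_i,\qquad s_i^S=\theta_i,\qquad a_i^S=m-r_i-\theta_i .
\end{equation}
Thus, for $r<m$, regular strangeness index $\mu-1$ means regularity with index $\mu$.

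\subsection{Tractability index}\label{s.trac}

We recall the construction from \cite{LMT}, \cite[Section 5.4]{ELM}. Let $E$ have constant rank, let $P$ be a $C^1$ projector function along $\ker E$, and set $G_0=E$, $B_0=F-EP'$. For $i\ge0$ put
\[
N_i=\ker G_i,\qquad \cK_i=N_0+\dots+N_{i-1},\qquad \widehat N_i=N_i\cap\cK_i,
\]
with $\cK_0=\{0\}$. Choose a projector $Q_i$ onto $N_i$ that vanishes on a complement of $\widehat N_i$ in $\cK_i$. With $P_i=I-Q_i$ and $\Delta_i=PP_0\cdots P_i$, the recursion reads\footnote{In the usual notation, $D=P$, $D^-=P_0$, $\Delta_i=D\Pi_i$ and $\Delta_iP_0=D\Pi_iD^-$.}
\begin{equation}\label{chain}
G_{i}=G_{i-1}+B_{i-1}Q_{i-1},\qquad B_i=B_{i-1}P_{i-1}-G_iP_0(\Delta_iP_0)'\Delta_{i-1},\qquad i\ge1 .
\end{equation}
Level $i$ is \emph{admissible} if $N_i$ and $\widehat N_i$ have constant dimensions, $P_0\cdots P_i$ is continuous, and $\Delta_iP_0$ is $C^1$. The \emph{tractability index} is the least $\mu$ for which an admissible sequence reaches a nonsingular $G_\mu$. The characteristic values are $r_i^T=\rank G_i$.

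Put $\cL_i=G_i\cK_i$, and write $A\equiv_iB$ if $\im(A-B)\subseteq\cL_i$.

\begin{lemma}\label{l.chain}
Let the levels $0,\dots,i$ be admissible, with $\widehat N_0=\dots=\widehat N_i=\{0\}$. Then:
\begin{description}
\item[(a)] $\Delta_i$ is a projector along $\cK_{i+1}$, and $B_j\cK_j=\{0\}$ for all $j\le i+1$ for which $B_j$ is defined.
\item[(b)] $\cL_{i+1}=\cL_i+B_i\cK_{i+1}$, and $E^{-1}\cL_j=\cK_{j+1}$ for $j\le i+1$.
\item[(c)] $E\equiv_iE\Delta_i$ and $B_i\equiv_iF-E\Delta_i'$.
\end{description}
\end{lemma}

\begin{proof}
(a) For $j\le i$, the projector $P_j$ fixes $\cK_j$ and annihilates $N_j$, so it maps $\cK_{j+1}$ into $\cK_j$. Hence $\Delta_i$ annihilates $\cK_{i+1}$. Each factor of $\Delta_i$ changes a vector only by an element of $\cK_{i+1}$, so $\im(I-\Delta_i)\subseteq\cK_{i+1}$. This proves the first claim. The second follows from \eqref{chain} by induction on $j$.

(b) $G_{i+1}$ agrees with $G_i$ on $\cK_i$ and with $B_i$ on $N_i$. So $\cL_{i+1}=\cL_i+\im B_iQ_i$, and $\im B_iQ_i=B_i\cK_{i+1}$ by (a). The same holds at the earlier levels, whence $G_j\equiv_jE$ for $j\le i+1$. Therefore $E^{-1}\cL_j=G_j^{-1}(G_j\cK_j)=\cK_j+N_j$.

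(c) The first relation follows from $\im(I-\Delta_i)=\cK_{i+1}=E^{-1}\cL_i$. The second holds for $i=0$ because $\Delta_0=P$. For $i\geq1$, part (a) gives $\Delta_iP_0=\Delta_i=\Delta_i\Delta_{i-1}$. Using $B_{i-1}Q_{i-1}\equiv_i0$, $G_iP_0\equiv_iEP_0=E$ and induction, we obtain
\[
B_i\equiv_iF-E\Delta_{i-1}'-E\Delta_i'\Delta_{i-1}
\equiv_iF-E(\Delta_i\Delta_{i-1}'+\Delta_i'\Delta_{i-1})=F-E\Delta_i'.\qedhere
\]
\end{proof}

\begin{theorem}\label{t.trac}
$\T$ has tractability index $\mu\geq1$ if and only if it is regular with index $\mu$. In that case $r_i^T=m-\theta_{i-1}$.
\end{theorem}

\begin{proof}
By Theorem \ref{t.scf} it suffices to compare \eqref{chain} with the reduction of $\T^*$. As each reduction step is a restriction, level $i$ of that reduction is $\T^*$ acting from functions with values in a subspace $U_i$ to functions with values in a subspace $V_i$ of the same dimension. Here $U_0=V_0=\R^m$, and the definitions of $\im E_i$ and $S_i$ translate into
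\[
V_{i+1}=E^*U_i,\qquad
U_{i+1}(t)=\{y(t):\ y\text{ smooth with values in }U_i,\ (\T^*y)(t)\in V_{i+1}(t)\}.
\]
The leading coefficient at level $i$ has nullity $\dim V_i-\dim V_{i+1}$. The level is qualified exactly if $\dim V_{i+1}$ is constant and equals $\dim U_{i+1}$.

Consider the following assertion, which is trivial for $i=0$.
\begin{description}
\item[(I$_i$)] The levels below $i$ are admissible in \eqref{chain} and qualified in the reduction of $\T^*$. Moreover, $\widehat N_0=\dots=\widehat N_i=\{0\}$, $U_i=\cL_i^\perp$ and $V_i=\cK_i^\perp$.
\end{description}
Assume (I$_i$). We have $E^{-1}\cL_i=\cK_{i+1}$, trivially for $i=0$ and otherwise by Lemma \ref{l.chain}(b) at level $i-1$. So $V_{i+1}=E^*\cL_i^\perp=\cK_{i+1}^\perp$, and
\begin{equation}\label{nullity}
\dim V_i-\dim V_{i+1}=\dim N_i .
\end{equation}
Suppose in addition that level $i$ is admissible. For $y$ with values in $\cL_i^\perp$, Lemma \ref{l.chain}(c) gives $E^*y=\Delta_i^*E^*y$ and $F^*y=B_i^*y+{\Delta_i^*}'E^*y$. Hence
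\[
\T^*y=-(\Delta_i^*E^*y)'+F^*y=B_i^*y-\Delta_i^*(E^*y)' .
\]
The last term lies in $\im\Delta_i^*=\cK_{i+1}^\perp=V_{i+1}$. Consequently,
\[
U_{i+1}=\{z\in\cL_i^\perp:\ B_i^*z\perp\cK_{i+1}\}=(\cL_i+B_i\cK_{i+1})^\perp=\cL_{i+1}^\perp .
\]
So level $i$ is qualified exactly if $\cL_{i+1}=G_{i+1}\cK_{i+1}$ has the same dimension as $\cK_{i+1}$, that is, exactly if $\widehat N_{i+1}=\{0\}$. Either condition thus implies (I$_{i+1}$).

Now let $\T^*$ be regular with index $\mu$, and choose $P$ smooth. At each level, $\dim N_i$ is constant by \eqref{nullity}. The projector $Q_i$ onto $N_i$ along $\cK_i\oplus\cK_{i+1}^\perp$ is then smooth and makes the level admissible. The induction runs up to $i=\mu$, and \eqref{nullity} gives $m-r_i^T=\theta_{i-1}$.

Conversely, let $G_\mu$ be the first nonsingular member of an admissible sequence. Suppose that some $\widehat N_i$ contains a vector $z\ne0$, with $i$ minimal. Then $G_iz=0$, and $B_iz=0$ by Lemma \ref{l.chain}(a) at level $i-1$. But $G_jz=B_jz=0$ implies $P_jz=0$, and then $G_{j+1}z=B_{j+1}z=0$ by \eqref{chain}. This leads to $G_\mu z=0$, a contradiction. So all $\widehat N_i$ vanish, the induction again runs up to $i=\mu$, and \eqref{nullity} shows that $\T^*$ is regular with index $\mu$.
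\end{proof}

\section{The concepts that work with derivative arrays}\label{s.arrays}

\subsection{Preliminaries and a dimension count}

The arrays $\cE_{[k]}$ and $\cF_{[k]}$, $k\ge0$, are defined by the identity
\[
\cF_{[k]}x+\cE_{[k]}\begin{bmatrix}x'\\\vdots\\x^{(k+1)}\end{bmatrix}
=\begin{bmatrix}\T x\\\vdots\\(\T x)^{(k)}\end{bmatrix}\qquad\text{for all smooth }x .
\]
Put $r_{[k]}=\rank\cE_{[k]}$ and $S_{[k]}=\cF_{[k]}^{-1}(\im\cE_{[k]})$, and for $k\ge1$
\[
\cD_{[k]}=\begin{bmatrix}E&0\\\cF_{[k-1]}&\cE_{[k-1]}\end{bmatrix},\qquad
\cB_{[k]}=\begin{bmatrix}E^+E&0\\\cF_{[k-1]}&\cE_{[k-1]}\end{bmatrix}.
\]
At a point $t$, the space $J_k=\ker[\cF_{[k]}\ \cE_{[k]}]$ consists of the jets $(x_0,\dots,x_{k+1})=(x,\dots,x^{(k+1)})(t)$ of those $x$ for which $\T x$ and its first $k$ derivatives vanish at $t$. Its projection to $x_0$ is $S_{[k]}$, and its part with $x_0=0$ is $\ker\cE_{[k]}$. We set $J_{-1}=S_{[-1]}=\R^m$ and consider three functions of $t$:
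\[
c_k=\dim\ker\cE_{[k]},\qquad
e_k=\dim\big([I_m\ 0]\ker\cE_{[k]}\big),\qquad
b_k=\dim(\ker E\cap S_{[k-1]}).
\]
For $k=0$ all three equal $\dim\ker E$. They are invariant under equivalence. Indeed, $L$ does not change orders of vanishing, and $x=K\tilde x$ acts bijectively on jets, with $x_0=K\tilde x_0$ and, if $x_0=0$, with $x_1=K\tilde x_1$.

If $E$ has constant rank $r$, then $\T\sim\left[\begin{smallmatrix}\cA\\H\end{smallmatrix}\right]$, where $\cA=A\partial+A_0$ has $r$ rows, $A$ has full row rank, and $H$ is a matrix function. For any such representation, the passage to any operator
\[
\hat\T\sim\begin{bmatrix}\cA\\\partial H\end{bmatrix}
\]
is called a \emph{differentiation step}. A \emph{chain of length} $k$ consists of $k$ successive steps starting from $\T$. Let $n_0,\dots,n_k$ be the nullities of its leading coefficients. Then $n_0\ge\dots\ge n_k$, and only $n_k$ may depend on $t$.

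\begin{proposition}\label{p.count}
A chain of length $k$ exists if and only if $\cE_{[0]},\dots,\cE_{[k-1]}$ have constant ranks. For every such chain,
\begin{equation}\label{count}
c_k=n_0+\dots+n_k,\qquad e_k=b_k=n_k ,
\end{equation}
and $\rank\cB_{[k]}=\rank\cD_{[k]}=r_{[k]}$ if $k\geq1$. In particular, the $n_k$ do not depend on the chain.
\end{proposition}

\begin{proof}
By invariance we may take $\T=\left[\begin{smallmatrix}\cA\\H\end{smallmatrix}\right]$ and $\hat\T=\left[\begin{smallmatrix}\cA\\\partial H\end{smallmatrix}\right]$. Hats refer to $\hat\T$. For $j\ge0$, a jet lies in $J_j$ exactly if
\[
Hx_0=0,\qquad (x_0,\dots,x_j)\in\hat J_{j-1},\qquad (\cA x)^{(j)}(t)=0 .
\]
The last condition prescribes $Ax_{j+1}$ in terms of $x_0,\dots,x_j$. It can always be met, and it leaves $n_0=m-r$ free parameters in $x_{j+1}$. Setting $x_0=0$ gives $c_j=n_0+\hat c_{j-1}$ and $e_j=\hat e_{j-1}$ for $j\ge1$. Projecting to $x_0$ gives $S_{[j]}=\ker H\cap\hat S_{[j-1]}$. Since $\ker E\cap\ker H=\ker\hat E$, this yields $b_{j+1}=\hat b_j$.

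Iterating along the chain proves \eqref{count}. It follows that a chain of length $k$ can be extended exactly if $c_k$ is constant, which proves the first claim by induction. Finally,
\begin{equation}\label{kerB}
\ker\cB_{[k]}=\ker\cD_{[k]}=\{(x_0,\dots,x_k)\in J_{k-1}:\ Ex_0=0\}.
\end{equation}
This space projects onto $\ker E\cap S_{[k-1]}$ with kernel $\ker\cE_{[k-1]}$, so its dimension is $b_k+c_{k-1}=c_k$.
\end{proof}

\subsection{Terminating chains and regularity}

A chain \emph{terminates at} $\mu$ if $n_\mu$ is the first nullity that vanishes identically. It can then be continued trivially, with $n_k=0$ for $k\ge\mu$. A differentiation step does not require a qualified operator, so qualification has to be derived. Termination is essential for this.

\begin{example}
The DAE $x_1'+x_2=q_1$, $tx_1=q_2$ on $\R$ has the constant values $n_0=n_1=1$, but $\rank[E\ F]=1$ at $t=0$. The defect shows only in $n_2$, which equals $1$ at $t=0$ and $0$ elsewhere.
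\end{example}

Call $\T$ \emph{solvable from rest} if, for every $t_0\in\I$ and every smooth $q$ vanishing near $t_0$, the equation $\T x=q$ has a smooth solution on $\I$ that vanishes near $t_0$.

\begin{lemma}\label{l.rest}
If $\T$ has a terminating chain, it is solvable from rest. If $\T$ is solvable from rest, all $[\cF_{[k]}\ \cE_{[k]}]$ have full row rank.
\end{lemma}

\begin{proof}
The property is invariant under equivalence. It holds for a nonsingular leading coefficient: solve with $x(t_0)=0$. It also passes from $\hat\T$ back to $\T$. Indeed, let $x$ vanish near $t_0$ and solve $\cA x=q_1$, $(Hx)'=q_2'$. Then $Hx-q_2$ is constant and vanishes at $t_0$, so $Hx=q_2$.

For the second claim, fix $t$ and take $t_0\ne t$. A function $q$ vanishing near $t_0$ can have arbitrary values $q(t),\dots,q^{(k)}(t)$.
\end{proof}

\begin{theorem}\label{t.chain}
$\T$ is regular with index $\mu$ if and only if it has a chain terminating at $\mu$. In that case $n_k=\theta_{k-1}$ for all $k\ge0$.
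\end{theorem}

\begin{proof}
A differentiation step turns the lower row of \eqref{tri} into $[0\ \ I\partial]$. Subtracting $X$ times this row from the upper one leaves $\diag(\T_1,I\partial)$. Hence, if $\T_0,\dots,\T_{i-1}$ are qualified, the operators
\[
\diag(\T_j,\ I_{m-m_j}\partial),\qquad j=0,\dots,i,
\]
form a chain, and $n_i=\dim\ker E_i$. This proves necessity and the formula.

Conversely, let some chain terminate at $\mu$, and suppose that $\T_0,\dots,\T_{i-1}$ are qualified. The nullities do not depend on the chain, so $E_i$ has the constant nullity $n_i$. By Lemma \ref{l.rest}, $\T$ is solvable from rest. Taking $q=(q_1,0)$ in \eqref{tri} shows that this property passes to $\T_1$, and so on to $\T_i$. Thus $[F_i\ E_i]$ has full row rank, and $\T_i$ is qualified. By induction the reduction continues to level $\mu$, the first with $n_\mu=0$.
\end{proof}

\subsection{The five index notions}\label{s.five}

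A square matrix function $M$ is \emph{smoothly $1$-full} if $RM=\diag(I_m,*)$ for some continuous nonsingular $R$. By Lemma \ref{l.full} in the appendix and \eqref{kerB}, an array $\cE_{[k]}$ of constant rank is smoothly $1$-full exactly if $e_k=0$, and an array $\cB_{[k]}$ of constant rank exactly if $b_k=0$. We list the notions of \cite[Section 6]{ELM} for $\mu\geq2$, numbered as in the main theorem.

\begin{description}
\item[(8)] \emph{Regular differentiation index $\mu$.} All $\cE_{[k]}$ have constant ranks, and $\mu$ is the least $k$ for which the array equations of order $k$ determine $x'$ uniquely from $t$ and a consistent $x$, that is, $e_k=0$.
\item[(9)] \emph{Projector-based differentiation index $\mu$, first version.} For $k<\mu$, the values $r_{[k]}$ and $\rho_k=m-\dim(\ker E\cap S_{[k]})=m-b_{k+1}$ are constant, and $\rho_{\mu-2}<\rho_{\mu-1}=m$.
\item[(10)] \emph{Second version.} $E,\cB_{[1]},\dots,\cB_{[\mu]}$ have constant ranks, and $\mu$ is the least $k$ for which $\cB_{[k]}$ is smoothly $1$-full.
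\item[(11)] \emph{Differentiation index $\mu$ with constant ranks.} $\cE_{[0]},\dots,\cE_{[\mu]}$ have constant ranks, and $\mu$ is the least $k$ for which $\cE_{[k]}$ is smoothly $1$-full.
\item[(12)] \emph{Strangeness hypothesis with constant ranks.} The $r_{[k]}$, $k<\mu-1$, are constant, and $\hat\mu=\mu-1$ is the least $k\ge0$ with the following properties:
(i) $\cE_{[k]}$ has a constant nullity $\hat a$;
(ii) $Z^*\cF_{[k]}$ has rank $\hat a$, where $Z$ is a basis of $(\im\cE_{[k]})^\perp$;
(iii) $EC$ has rank $\hat d=m-\hat a$, where $C$ is a basis of $\ker Z^*\cF_{[k]}=S_{[k]}$.
\end{description}

\begin{theorem}\label{t.arrays}
Each of {\rm(8)--(12)} holds if and only if $\T$ is regular with index $\mu$.
\end{theorem}

\begin{proof}
By Proposition \ref{p.count}, each of (8)--(11) provides a chain of length $\mu$. For (10) this follows by induction on the length, using $\rank\cB_{[k]}=r_{[k]}$. Since $e_k=b_k=n_k$, the remaining requirement says in each case that the chain terminates at $\mu$. Conversely, a terminating chain makes all the ranks involved constant. So Theorem \ref{t.chain} settles (8)--(11).

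In (12), condition (ii) says that $[\cF_{[k]}\ \cE_{[k]}]$ has full row rank, and (iii) then says that $b_{k+1}=0$. If $\T$ is regular with some index $\nu$, then (i) and (ii) hold for all $k$ by Proposition \ref{p.count} and Lemma \ref{l.rest}, and (iii) holds exactly for $k\ge\nu-1$. So regularity with index $\mu$ implies (12). Conversely, (12) provides a chain of length $\mu$ with $n_\mu=b_\mu=0$. Hence $\T$ is regular with an index $\nu\le\mu$, and the minimality of $\hat\mu$ forces $\nu=\mu$.
\end{proof}

\section{The equivalence theorem}\label{s.main}

\begin{theorem}[{Est\'evez Schwarz, Lamour, M\"arz \cite[Theorem 8.1]{ELM}}]\label{t.main}
Let $E,F:\I\to\R^{m\times m}$ be sufficiently smooth and $\mu\ge2$.

\medskip
\noindent\textbf{Part A (Equivalence).} The following properties of $\{E,F\}$ are equivalent, and the characteristic values of any one of them determine those of all the others.
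\begin{description}
\item[(0)] The levels $0,\dots,\mu-1$ of the reduction are pre-regular, with $r=\rank E$ and $\theta_0\ge\dots\ge\theta_{\mu-2}>\theta_{\mu-1}=0$.
\item[(1)] These levels are pre-regular, with $r=r_0>\dots>r_{\mu-1}=r_\mu$.
\item[(2)] The elimination index is $\mu$, with $r_0^E>\dots>r^E_{\mu-1}=r^E_\mu$.
\item[(3)] The dissection index is $\mu$, with $r_0^D\le\dots\le r^D_{\mu-1}<r^D_\mu=m$.
\item[(4)] The regular strangeness index is $\mu-1$, with triples $(r_i^S,a_i^S,s_i^S)$.
\item[(5)] The tractability index is $\mu$, with $r_0^T\le\dots\le r^T_{\mu-1}<r^T_\mu=m$.
\item[(6)] There is an equivalent SCF of row type, with sizes $1\le\tilde l_1\le\dots\le\tilde l_\mu$.
\item[(7)] There is an equivalent SCF of column type, with sizes $l_1\ge\dots\ge l_\mu\ge1$.
\item[(8)] The regular differentiation index is $\mu$, with values $r_{[i]}$.
\item[(9)] The projector-based differentiation index in its first version is $\mu$, with values $r_{[i]}$ and $\rho_i$.
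\item[(10)] This index in its second version is $\mu$, with values $r$ and $\rank\cB_{[i]}$.
\item[(11)] The differentiation index is $\mu$, and the $r_{[i]}$, $i<\mu$, are constant as well.
\item[(12)] The strangeness hypothesis holds with minimal $\hat\mu=\mu-1$ and values $\hat a,\hat d$, and the $r_{[i]}$, $i<\hat\mu$, are constant as well.
\end{description}

\noindent\textbf{Part B (Characteristic values).} In this case $r_0^D=r_0^T=r_{[0]}=r$ and $l_1=\tilde l_\mu=m-r$, and
\begin{align*}
&r_i=r_i^E=r_i^S=r-\sum_{j=0}^{i-1}\theta_j,\qquad s_i^S=\theta_i,\qquad a_i^S=m-r_i-\theta_i, &&0\le i\le\mu,\\
&r_i^D=r_i^T=\rho_{i-1}=m-\theta_{i-1}, &&1\le i\le\mu,\\
&r_{[i]}=\rank\cB_{[i]}=\rank\cD_{[i]}=im+r-\sum_{j=0}^{i-1}\theta_j, &&i\ge1,\\
&l_{i+2}=\tilde l_{\mu-i-1}=\theta_i, &&0\le i\le\mu-2.
\end{align*}
Conversely, for $0\le i\le\mu-1$,
\begin{align*}
\theta_i&=r_i-r_{i+1}=r_i^E-r_{i+1}^E=r_i^S-r_{i+1}^S=s_i^S\\
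&=m-r_{i+1}^D=m-r_{i+1}^T=m-\rho_i=m+r_{[i]}-r_{[i+1]}.
\end{align*}

\noindent\textbf{Part C (Degree of freedom and constraints).} The dynamical degree of freedom $d$ and the number $a=m-d$ of constraints are
\begin{align*}
d&=r-\sum_{i=0}^{\mu-2}\theta_i=\hat d=r_{[\mu-1]}-(\mu-1)m=r_{[\mu]}-\mu m,\\
a&=m-r+\sum_{i=0}^{\mu-2}\theta_i=\hat a=\mu m-r_{[\mu-1]}=\sum_{i=1}^\mu l_i=\sum_{i=1}^\mu\tilde l_i .
\end{align*}
\end{theorem}

\begin{proof}
\textbf{Parts A and B.} Each property has been shown to be equivalent to Definition \ref{d.reg}, with the stated values:
\begin{itemize}
\item (0) and (1) by \eqref{null};
\item (2) and (3) in Section \ref{s.elim}, and (4) in Section \ref{s.strange}, see \eqref{svalues};
\item (5) by Theorem \ref{t.trac};
\item (6) and (7) by Theorem \ref{t.scf};
\item (8)--(12) by Theorem \ref{t.arrays}. Their values come from Proposition \ref{p.count} with $n_k=\theta_{k-1}$, $r_{[k]}=(k+1)m-c_k$ and $\rho_k=m-b_{k+1}$.
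\end{itemize}
The converse formulas are rearrangements. They show that each list of values determines $r$ and the $\theta_i$, and hence all other lists. The inequalities in Part A follow from those in (0).

\textbf{Part C.} By Proposition \ref{p.sscf} and the observation after it, $d=m_\mu=r_{\mu-1}$. By definition, $\hat a=\mu m-r_{[\mu-1]}$. The rest is Part B.
\end{proof}

\begin{remark}
We have corrected a few misprints in the December 2024 version of \cite[Theorem 8.1]{ELM}, in agreement with other formulas of that paper. It has $l_{i+1}=\theta_{i-2}$ for $l_{i+1}=\theta_{i-1}$, and $km$ for $im$. It interchanges the two ranks in $r_{[\mu]}=r_{[\mu-1]}+m$, and likewise for $\cB$. It has $\mu m+\hat a$ for $\mu m-\hat a$, and it labels the recursively defined $r_i^D$ as the rank of a leading coefficient.
\end{remark}

\section{Conclusions}

All thirteen notions measure the nullities $m-r,\theta_0,\theta_1,\dots$ of the successively reduced leading coefficients, and the triangular form \eqref{tri} shows why. Elimination and dissection pass from this form to $\T_1$, the strangeness step passes to $\diag(\T_1,I)$, and the differentiation step behind the arrays passes to $\diag(\T_1,I\partial)$. The tractability sequence performs the reduction on the adjoint. Read in the opposite direction, the same form builds the canonical form, and this shows that an operator and its adjoint have the same nullities.

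\begin{thebibliography}{99}
\bibitem{CG} I.~Cortes Garcia, P.~F\"orster, L.~Jansen, W.~Schilders, and S.~Sch\"ops. Index-aware learning of circuits. arXiv:2309.00958, 2023.
\bibitem{Dol} V.~Dole\v{z}al. The existence of a continuous basis of a certain linear subspace of $E_r$ which depends on a parameter. \emph{\v{C}asopis P\v{e}st. Mat.}, 89:466--469, 1964.
\bibitem{ELM} D.~Est\'evez Schwarz, R.~Lamour, and R.~M\"arz. The common ground of DAE approaches. An overview of diverse DAE frameworks emphasizing their commonalities. arXiv:2412.15866, 2024.
\bibitem{SSCF} D.~Est\'evez Schwarz, R.~Lamour, and R.~M\"arz. Regular linear time varying DAEs are equivalent to DAEs in strong standard canonical form. arXiv:2504.03658, 2025.
\bibitem{Comp} D.~Est\'evez Schwarz, R.~Lamour, and R.~M\"arz. Computing standard canonical forms of regular linear time varying DAEs via a preliminary stage. arXiv:2508.08921, 2025.
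\bibitem{GP} C.~W. Gear and L.~R. Petzold. ODE methods for the solution of differential/algebraic systems. \emph{SIAM J. Numer. Anal.}, 21:716--728, 1984.
\bibitem{Griep} E.~Griepentrog. Index reduction methods for differential-algebraic equations. In \emph{Seminarbericht 92-1}, Humboldt-Universit\"at zu Berlin, 1992.
\bibitem{HM} M.~Hanke and R.~M\"arz. Canonical subspaces of linear time-varying differential-algebraic equations and their usefulness for formulating accurate initial conditions. \emph{DAE Panel}, 1:1--32, 2023.
\bibitem{Jansen} L.~Jansen. \emph{A Dissection Concept for DAEs}. PhD thesis, Humboldt-Universit\"at zu Berlin, 2014.
\bibitem{KM} P.~Kunkel and V.~Mehrmann. \emph{Differential-Algebraic Equations. Analysis and Numerical Solution}. EMS, Z\"urich, 2006.
\bibitem{LMT} R.~Lamour, R.~M\"arz, and C.~Tischendorf. \emph{Differential-Algebraic Equations: A Projector Based Analysis}. Springer, 2013.
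\bibitem{LM} V.~H. Linh and R.~M\"arz. Adjoint pairs of differential-algebraic equations and their Lyapunov exponents. \emph{J. Dynam. Differential Equations}, 29:655--684, 2017.
\bibitem{Lue} D.~G. Luenberger. Time-invariant descriptor systems. \emph{Automatica}, 14:473--480, 1978.
\bibitem{RR} P.~J. Rabier and W.~C. Rheinboldt. Theoretical and numerical analysis of differential-algebraic equations. In \emph{Handbook of Numerical Analysis}, volume VIII. North-Holland, 2002.
\bibitem{Verdier} O.~Verdier. Reduction and normal forms of matrix pencils. arXiv:1205.1138, 2012.
\bibitem{Wong} K.-T. Wong. The eigenvalue problem $\lambda Tx+Sx$. \emph{J. Differential Equations}, 16:270--280, 1974.
\end{thebibliography}

\section{Appendix: a criterion for 1-fullness}

The following is standard, cf.\ \cite[Lemma 3.36]{KM} and the appendix of \cite{ELM}. We include its proof for completeness.

\begin{lemma}\label{l.full}
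A continuous square matrix function $M$ of constant rank is smoothly $1$-full if and only if $[I_m\ 0]\ker M=\{0\}$.
\end{lemma}

\begin{proof}
Necessity is clear. For sufficiency write $M=[M_1\ M_2]$, where $M_1$ has $m$ columns. The condition says that $M_1$ is injective and $\im M_1\cap\im M_2=\{0\}$. So $M_2$ has constant rank. With continuous bases $Y$ of $\im M_2$ and $Z$ of $(\im M)^\perp$, the matrix function $[M_1\ Y\ Z]$ is nonsingular, and its inverse $R$ satisfies $RM=\diag(I_m,*)$.
\end{proof}

\end{document}
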